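# Concise Bidding with Constantly Many Budgets: An Approximation Scheme for Any Number of Bids in First-Price, VCG and Single-Query GSP Auctions

Claude

*Autonomous unpublished manuscript*

An advertiser with many keywords may want to use only $k$ distinct bids while respecting $r$ overlapping budgets. For constant $r$, Asadpour, Bateni, Bhawalkar and Mirrokni gave a polynomial-time approximation scheme (PTAS) for this problem when $k$ is constant, and a 0.35-approximation otherwise. They also asked whether the optimal value has diminishing returns in $k$.

For constant $r$, we give a PTAS for *every* $k$ on a class of auction landscapes that we call cliff-free. The class contains first-price and VCG auctions against arbitrary rivals, and generalized second-price (GSP) auctions with one query per keyword and fixed rival bids. Values per click and budget coefficients are arbitrary, and no budget is violated. On the same class, if individual keywords are small, the optimal value is asymptotically concave in $k$. It need not be exactly concave.

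For arbitrary monotone landscapes and constant $r$, we give an approximation scheme that runs in time $2^{O(k)}N^{O(1)}$ on inputs of length $N$. This is a PTAS for $k=O(\log N)$. Under Gap-ETH that range cannot be enlarged, even with one budget and two GSP queries per keyword.

*Key words:* Internet Advertising, Concise Bidding, Budget Constraints, Approximation Schemes, Diminishing Returns.

## 1. Introduction

A search advertiser can set a separate bid for each of thousands of keywords, but such a campaign is hard to manage. Feldman et al. (2007) studied the opposite extreme, in which all keywords share one bid. Asadpour et al. (2019) introduced *concise bidding* as a compromise. The advertiser selects $k$ bids, gives each keyword one of them or leaves it out, and maximizes value subject to $r$ budgets. The input consists of *bid landscapes*, which predict the value and the costs of each bid on each keyword.

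When $k$ and $r$ are constant, Asadpour et al. obtain a PTAS by trying every set of $k$ bids. For larger $k$ their guarantee is 0.35, and we know of no published improvement. In this paper we ask when near-optimal concise strategies can be computed without this enumeration.

### 1.1. Motivations and Challenges

With arbitrary landscapes the problem contains maximum coverage, so there is no PTAS unless P = NP (Feige 1998). Actual landscapes, however, are produced by auctions, in which the price of a click is tied to the bid. We show that this tie changes the complexity of the problem.

One might expect the reason to be that a few bids always suffice. This fails as soon as clicks have different values, as they do when the advertiser counts conversions.

EXAMPLE 1. Keyword $j$ is sold in a single-slot first-price auction against a rival bid $R^j$, and these prices are the admissible bids. By choosing the click volume and the value per click, we can give the bid $R^j$ any value and cost on keyword $j$. Every higher bid costs at least $R$ times as much. There is one budget, equal to 1. Let $\mathsf{OPT}_k$ be the optimal value with $k$ bids.

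(a) With $n$ keywords of value 1 and cost $1/n$, and $R>n$, we have $\mathsf{OPT}_k=k$ for all $k\le n$.

(b) Take one keyword of value $3/2$ and cost 1, and three of value 1 and cost $1/3$. For $R>3$, the optima for $k=1,2,3$ are $3/2$, $2$ and $3$. The third bid is worth more than the second. Allowing keywords to be bought fractionally changes these numbers by at most $3/R$.

Part (a) shows that large $k$ cannot be replaced by constant $k$. Part (b) shows a second difficulty. Putting prices on the budgets leads naturally to a *lottery* over bid sets, and a lottery can be better than any single set of the same average size. The advertiser needs a single set.

### 1.2. Our Results and Techniques

Let $N$ be the input length. In Section 3 we define *$\kappa$-cliff-free auction landscapes* by three inequalities. Informally, a click costs no more than the bid, an extra click costs at least the bid that failed to win it, and a small raise does not make the clicks already won much more expensive. The following satisfy the definition with $\kappa=1$:

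- a keyword that aggregates any number of first-price and VCG position auctions, with any distribution of rival bids;
- a keyword that consists of one GSP auction with fixed rival bids, which is the query landscape of Feldman et al. (2007).

Aggregates of GSP auctions also qualify, with a larger constant $\kappa$, if the rival bids are independent and satisfy a hazard-rate bound. Our main result removes the restriction on $k$ for all these landscapes.

THEOREM 1. *Fix $r$, $\kappa\ge1$ and $\epsilon\in(0,1/2)$. On $\kappa$-cliff-free auction landscapes, with $k$ part of the input, a deterministic polynomial-time algorithm finds a strategy with at most $k$ bids that satisfies all budgets and has value at least $(1-\epsilon)\mathsf{OPT}_k$.*

The proof rests on a locality property. Once the budgets are priced, each keyword has an *anchor* on the bid axis, and from any bid set it needs only constantly many bids near that anchor. This permits a dynamic program that produces a good lottery. It also lets us cut the bid sets of the lottery into pieces and join the pieces into one set.

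The joining step answers the question of Asadpour et al. (2019, Section 6) on whether the integral optimum is concave in $k$. By Example 1(b) it is not exactly concave. Let $\Phi(k)$ be the optimum with $k$ bids when keywords may be bought fractionally. Let $p_{\max}$ be the largest value of one keyword, and let a bar denote the least concave majorant in $k$.

THEOREM 2. *For $\kappa\ge 1$ and $\epsilon\in(0,1/2)$ there is $k_0=O(\kappa r^3\epsilon^{-5}\log(r/\epsilon))$ such that, on $\kappa$-cliff-free auction landscapes with $r$ budgets, every $k\ge k_0$ satisfies*
$$\Phi(k)\ge(1-\epsilon)\overline{\Phi}(k)\qquad\text{and}\qquad \mathsf{OPT}_k\ge(1-\epsilon)\overline{\mathsf{OPT}}_k-r\,p_{\max}.$$

Next we drop the auction structure and assume only that values and costs are nondecreasing in the bid.

THEOREM 3. *Fix $r$ and $\epsilon>0$. On monotone landscapes, a deterministic algorithm finds a strategy with at most $k$ bids that satisfies all budgets and has value at least $(1-\epsilon)\mathsf{OPT}_k$, in time $2^{O(k)}N^{O(1)}$. The hidden constants depend on $r$ and $\epsilon$.*

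This algorithm guesses only how many optimal bids lie in each of $O(k)$ segments. A minimum-norm fractional solution tells it where to refine the segments, and constantly many refinements suffice.

Finally, Theorem 1 does not extend from one GSP query per keyword to two, and the dependence on $k$ in Theorem 3 is optimal under Gap-ETH.

THEOREM 4. *There is $\epsilon_0>0$ for which the following holds, even when $r=1$, value is the number of clicks, and each keyword aggregates at most two GSP auctions with fixed rival bids. Finding a $(1-\epsilon_0)$-approximation is NP-hard. Under Gap-ETH it cannot be done in time $2^{o(k)}N^{O(1)}$, nor in polynomial time on instances with $k\le f(N)$ for any $f(N)=\omega(\log N)$.*

## 2. Related Work

Feldman et al. (2007) show that randomizing between two uniform bids obtains a $1-1/e$ fraction of the optimal number of clicks under one budget. We borrow their device of bidding higher and buying only part of the resulting traffic. The problem we study is due to Asadpour et al. (2019). Theorems 1 and 3 both extend the range of their PTAS. Like them, we compare with the best strategy that uses the same number of bids. Our anchors are capped versions of the dual-based bids familiar from autobidding in truthful auctions (Aggarwal et al. 2019).

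We use several standard tools. Guessing the most valuable items and rounding a basic solution goes back to Frieze and Clarke (1984). Generating a lottery from an approximate oracle follows Carr and Vempala (2002). Patching Lagrangian solutions together is known for other budgeted problems (Berger et al. 2011, Grandoni et al. 2014), and our count of mixed pieces is the linear programming form of the Shapley–Folkman lemma. The new ingredient is the locality that allows bid sets to be patched.

Theorem 3 is related to parameterized maximum coverage. Badanidiyuru et al. (2012) give an approximation scheme for bounded VC dimension whose dependence on $k$ is $2^{\tilde O(k^2)}$. See Bhore et al. (2026) and Kundu et al. (2026) for recent work on such schemes, and Inamdar et al. (2024) for several simultaneous coverage targets. Manurangsi (2019) gives a single-exponential scheme for maximum $k$-vertex cover. Our Lemma 6 obtains single-exponential dependence when edges are replaced by unions of intervals and there are several targets. Its potential argument resembles the proof of the weak regularity lemma (Frieze and Kannan 1999).

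Some assumption like monotonicity is needed in Theorem 3. Under randomized Gap-ETH, general maximum coverage cannot be approximated within any constant better than $1-1/e$ in time $f(k)N^{o(k)}$ (Manurangsi 2020).

## 3. Preliminaries

In the proofs, $1/\epsilon$ is an integer and is at least 10. The theorems follow by rescaling $\epsilon$. We write $\mathbf 1$ for the all-ones vector, and $|\lambda|=\sum_q\lambda_q$ for $\lambda\in\mathbb R^r_{\ge0}$.

### 3.1. Formal problem definition

PROBLEM 1. We are given $n$ keywords, a finite set $B$ of positive bids, an integer $k\ge1$, and $r$ positive budgets. For each keyword $i$ and bid $b\in B$, a table lists a value $p_i(b)\ge0$ and a cost vector $c_i(b)\in\mathbb R^r_{\ge0}$. A *strategy* $\sigma$ gives each keyword a bid or leaves it out, at zero value and cost. Its total value and cost are $p(\sigma)$ and $c(\sigma)$. It is a *$k$-bid strategy* if it uses at most $k$ distinct bids, and it is *feasible* if it satisfies all budgets. Find a feasible $k$-bid strategy of maximum value $\mathsf{OPT}_k$.

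All data are rational. We assume $k\le|B|$ and scale every budget to 1. The landscapes are *monotone* if $p_i$ and every coordinate $c_i^q$ are nondecreasing.

DEFINITION 1. An instance has *$\kappa$-cliff-free auction landscapes* if
$$p_i(b)=w_i\,h_i(b),\qquad c_i^q(b)=a_i^q\,s_i(b),$$
where $w_i>0$ and $a_i^q\ge0$ are arbitrary, the *volume* $h=h_i\ge0$ is nondecreasing, and the *spend* $s=s_i\ge0$ satisfies the following on $B$:

- **(A1)** $s(b)\le b\,h(b)$.
- **(A2)** If $b<b'$, then $s(b')-s(b)\ge b\,(h(b')-h(b))$.
- **(A3)** If $b^-<b<b^+$ and $h(b^-)<h(b)$, then
$$s(b^+)-s(b)\le b^+\bigl(h(b^+)-h(b)\bigr)+\kappa\,(b^+-b^-)\,h(b^+).$$

Volume may be measured in clicks, impressions or conversions, whichever unit the bid refers to. By (A2) these landscapes are monotone. No concavity is assumed. The next proposition is proved in Appendix B.

PROPOSITION 1. *A keyword satisfies (A1)–(A3) if it is any of the following:*

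*(a) a sum or expectation of first-price and VCG position auctions, with $\kappa=1$;*

*(b) one GSP auction with fixed rival bids, with $\kappa=1$;*

*(c) a sum of landscapes as in (a) and expected GSP landscapes, with $\kappa=\kappa_0+1$, provided that in each GSP auction the rival bids are independent and have hazard rates $\varphi_j$ with $t\sum_j\varphi_j(t)\le\kappa_0$ for all $t\le\max B$.*

### 3.2. Approach

We first reduce the problem to choosing a set of bids. In a *capped* instance, keyword $i$ has a cap $u_i\in B$ and only bids $b\le u_i$ are *allowed* for it. Strategies always respect the caps. For $S\subseteq B$, define
$$F(S)=\max\Bigl\{\sum_{i,b}p_i(b)x_{i,b}\;:\;\sum_{i,b}c_i(b)x_{i,b}\le\mathbf 1,\quad \sum_bx_{i,b}\le1\ \ \forall i,\quad x\ge0\Bigr\},\tag{1}$$
with one variable for each allowed pair $(i,b)$ such that $b\in S$. The function in Theorem 2 is $\Phi(k)=\max_{|S|\le k}F(S)$, with all caps equal to $\max B$.

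**Observation 1: Few Fractional Keywords.** Add a slack variable to each keyword constraint of (1). In a basic optimal solution, at most $n+r$ of the variables $x_{i,b}$ and these slacks are positive. So at most $r$ keywords are fractional. Leaving them out gives a feasible strategy with bids in $S$ and value at least $F(S)-r\,p_{\max}$, where $p_{\max}$ is taken over allowed pairs.

**Observation 2: Surplus Bids Can Be Dropped.** If a strategy or a fractional solution uses $k'>k$ bids, then its $k$ most valuable clusters carry at least a $k/k'$ fraction of its value.

**Observation 3: Selecting Bids Is Enough.** A *selector with slack $C$* is an algorithm that receives a capped instance and a number $V$ with $0<V\le\mathsf{OPT}_k$, and returns a set $S$ such that
$$|S|\le(1+\epsilon)k+C,\qquad F(S)\ge(1-6\epsilon)V.$$

LEMMA 1. *For either class of landscapes above, a selector with slack $C$ and running time $T$ gives a $(1-10\epsilon)$-approximation for Problem 1 in time $N^{O(r/\epsilon)}T+N^{O((C+r/\epsilon)/\epsilon)}$.*

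*Proof.* Let $\ell=r/\epsilon$. If an optimal strategy bids on at most $\ell$ keywords, we find it by enumeration. Otherwise, guess its $\ell$ most valuable keywords and their bids. Let $P$ be their total value.

Remove these keywords and subtract their costs from the budgets. On the other keywords, forbid each bid whose value exceeds the smallest guessed value. Also forbid each bid that uses an exhausted budget, after which such budgets can be ignored. By monotonicity these restrictions are caps. Delete keywords with no allowed bid and rescale the budgets.

The residual instance has $p_{\max}\le\mathsf{OPT}_k/\ell$, and its optimum $R$ is at least $\mathsf{OPT}_k-P$. Thus Observation 1 loses at most $\epsilon\,\mathsf{OPT}_k$ on it. We may assume $R>0$.

If $k<(C+\ell)/\epsilon$, try all sets of at most $k$ bids that contain the guessed bids, and apply Observation 1 to each. The optimal bid set gives total value at least $(1-\epsilon)\mathsf{OPT}_k$.

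Otherwise, note that $R$ is within a factor $n$ of the value of the best feasible single pair. Trying $O(\epsilon^{-1}\log(2n))$ candidates therefore gives some $V\in[R/(1+\epsilon),R]$. Run the selector for at most $T$ steps on each candidate and apply Observation 1. For the right $V$ we get a feasible strategy of value at least
$$P+(1-7\epsilon)R-\epsilon\,\mathsf{OPT}_k\ge(1-8\epsilon)\mathsf{OPT}_k.$$
It uses at most $(1+\epsilon)k+C+\ell\le(1+2\epsilon)k$ bids. Observation 2 finishes the proof. □

Both of our selectors put prices $\lambda\in\mathbb R^r_{\ge0}$ on the budgets. The *net value* of a bid is
$$g_i^\lambda(b)=p_i(b)-\lambda\cdot c_i(b).$$
Leaving a keyword out has net value 0.

## 4. The Approximation Scheme

In this section the instance is capped and has $\kappa$-cliff-free auction landscapes.

### 4.1. Views and Anchors

Fix a precision $\eta\in(0,1/2]$. Let $\delta=\eta/(\kappa+1)$ and $J=\lceil\log_{1+\delta}(1/\eta)\rceil+2$. A *cell* is an interval $[(1+\delta)^j,(1+\delta)^{j+1})$ with $j\in\mathbb Z$.

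For $S\subseteq B$ and $t\ge0$, the *view* $S[t]$ consists of:

- the smallest and the largest element of $S\cap(0,t]$ in each of the $J$ highest cells that meet $S\cap(0,t]$, or in all such cells if there are fewer;
- the smallest element of $S$ above $t$, if there is one.

A view has at most $D(\eta)=2J+1=O(\kappa\eta^{-1}\log(1/\eta))$ elements. It can imitate every bid of $S$ up to $t$.

LEMMA 2 **(Imitation)**. *Let $(h,s)$ satisfy (A1)–(A3), and let $b\in S$ with $b\le t$. There are weights $\mu(b')\ge0$ on $S[t]\cap(0,t]$, of total at most 1, such that*
$$\sum_{b'}\mu(b')h(b')=h(b),\qquad \sum_{b'}\mu(b')s(b')\le s(b)+\eta\,t\,h(b).$$

*Proof.* We may assume $b\notin S[t]$ and $h(b)>0$.

Suppose first that $b$ lies below the $J$ cells of the view. Let $b'$ be the smallest element of the view. Then $b<b'\le(1+\delta)^{-(J-2)}t\le\eta t$. Put weight $h(b)/h(b')\le1$ on $b'$. By (A1), the spend is at most $b'h(b)\le\eta t\,h(b)$.

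Otherwise $b^-<b<b^+\le t$, where $b^-$ and $b^+$ are the two view elements in the cell of $b$. Here $b^+-b^-\le\delta t$. If $h(b^-)=h(b)$, put weight 1 on $b^-$. If not, choose $\mu\in(0,1]$ with $\mu h(b^+)+(1-\mu)h(b^-)=h(b)$, and put weights $\mu$ and $1-\mu$ on $b^+$ and $b^-$. Let
$$\Delta=\mu\bigl(h(b^+)-h(b)\bigr)=(1-\mu)\bigl(h(b)-h(b^-)\bigr).$$
Both $\Delta$ and $\mu h(b^+)$ are at most $h(b)$. By (A3) and (A2), the extra spend is
$$\begin{aligned}\mu\bigl(s(b^+)-s(b)\bigr)-(1-\mu)\bigl(s(b)-s(b^-)\bigr)&\le b^+\Delta+\kappa(b^+-b^-)\mu h(b^+)-b^-\Delta\\&\le(\kappa+1)\,\delta t\,h(b)=\eta t\,h(b).\qquad\square\end{aligned}$$

Given prices $\lambda$, let $\Lambda_i=\sum_q\lambda_qa_i^q$, so that $g_i^\lambda=w_ih_i-\Lambda_is_i$. The *anchor* of keyword $i$ is
$$t_i=\min\{u_i,\ w_i/\Lambda_i\},$$
where $w_i/0=\infty$. All bids up to $t_i$ are allowed, and $\Lambda_it_i\le w_i$.

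Bids above the anchor are simpler to handle. Suppose $b\in S$ and $t_i<b\le u_i$, so that $t_i=w_i/\Lambda_i$. Let $\hat b\le b$ be the smallest element of $S$ above $t_i$. It is allowed and belongs to $S[t_i]$. By (A2),
$$g_i^\lambda(b)-g_i^\lambda(\hat b)\le(w_i-\Lambda_i\hat b)\bigl(h_i(b)-h_i(\hat b)\bigr),\qquad\text{where } w_i-\Lambda_i\hat b<0.\tag{2}$$

### 4.2. The Lottery Relaxation

LEMMA 3. *Given $\lambda\ge0$, we can find a $k$-bid strategy $\sigma_\lambda$, not necessarily feasible, such that*
$$p(\sigma_\lambda)-\lambda\cdot c(\sigma_\lambda)\ge(1-\epsilon)p(\sigma)-\lambda\cdot c(\sigma)$$
*for every $k$-bid strategy $\sigma$. The time is $N^{O(D(\epsilon))}$ times a polynomial in the length of $\lambda$.*

*Proof.* Use views of precision $\eta=\epsilon$. For a set $S$, let the *score* of keyword $i$ be its best net value among the allowed bids of $S[t_i]$ and the option of being left out.

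For every allowed $b\in S$, the score is at least $g_i^\lambda(b)-\epsilon p_i(b)$. For $b>t_i$ this follows from (2). For $b\le t_i$, the weights of Lemma 2 have net value at least $g_i^\lambda(b)-\epsilon\Lambda_it_ih_i(b)\ge g_i^\lambda(b)-\epsilon p_i(b)$. It therefore suffices to maximize the total score over $|S|\le k$.

List the bids of $S$ in increasing order. The *state* after a bid $b$ records the number of bids so far and the set $X$ of smallest and largest bids in the $J$ highest cells occupied so far. The initial state has $X=\emptyset$ and $b=0$. In every other state $b=\max X$.

The state and the next bid $b'$ determine the next state. Every keyword with $t_i\in[b,b')$ has view $X\cup\{b'\}$, so its score can be credited to this transition. A final transition credits the keywords with $t_i\ge b$, whose view is $X$. The best $S$ is thus a longest path in an acyclic graph with at most $(k+1)(|B|+1)^{2J}$ states. □

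A *lottery* is a probability distribution over strategies. Individual strategies in it may violate the budgets.

LEMMA 4. *Given $0<V\le\mathsf{OPT}_k$, we can find in time $N^{O(D(\epsilon))}$ a lottery over polynomially many $k$-bid strategies, with expected cost at most $\mathbf 1$ and expected value at least $(1-2\epsilon)V$.*

*Proof.* Consider the following system in $\lambda\ge0$:
$$p(\sigma)+\lambda\cdot(\mathbf 1-c(\sigma))\le(1-2\epsilon)V\qquad\text{for all $k$-bid strategies }\sigma.$$
Apply Lemma 3 with an optimal strategy as $\sigma$. For every $\lambda\ge0$, the left side for $\sigma_\lambda$ is at least $(1-\epsilon)V$. So Lemma 3 is a separation oracle that always finds a violated constraint.

The ellipsoid method certifies infeasibility after polynomially many calls, and the constraints returned are already infeasible together with $\lambda\ge0$ (Grötschel et al. 1988, Chapter 6). Let $\Sigma$ consist of the strategies returned and the empty strategy. By LP duality, the best lottery over $\Sigma$ with expected cost at most $\mathbf 1$ has value
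$$\min_{\lambda\ge0}\ \max_{\sigma\in\Sigma}\ \{p(\sigma)+\lambda\cdot(\mathbf 1-c(\sigma))\}>(1-2\epsilon)V.\qquad\square$$

### 4.3. Rounding the Lottery

Taking the union of the bid sets in the lottery would multiply the number of bids. The next lemma avoids this.

LEMMA 5 **(One Bid Set Suffices)**. *Suppose a lottery has expected value $W>0$, has expected cost at most $\mathbf 1$, and uses at most $k$ distinct bids in expectation. Then there is a set $S$ with*
$$F(S)\ge(1-3\epsilon)W,\qquad|S|\le(1+\epsilon)k+C,\qquad C=O\bigl(\kappa r^3\epsilon^{-4}\log(r/\epsilon)\bigr).$$
*It can be found in time polynomial in $N$ and the size of the lottery.*

*Proof.* We proceed in three stages.

**Stage i: few sets, none too large.** A strategy with $k'>k/\epsilon$ bids can be split, cluster by cluster, into at most $1+\epsilon k'/k$ strategies with at most $k/\epsilon$ bids each. Give every part the weight of the original strategy. The weighted totals of value, cost and number of bids do not change, and the total weight is at most $1+\epsilon$. Divide all weights by $1+\epsilon$.

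Now reoptimize the weights. Maximize value subject to the $r$ budgets, the bound $k$ on the weighted number of bids, and total weight at most 1. A basic optimal solution uses at most $r+2$ strategies. Put any remaining weight on the empty strategy.

We obtain probabilities $\pi_j>0$ and bid sets $S_j$, at most $r+2$ of them nonempty, such that
$$|S_j|\le k/\epsilon,\qquad\sum_j\pi_j|S_j|\le k.$$
The expected value is at least $W/(1+\epsilon)$.

**Stage ii: common anchors.** Keep $\pi_j$ and $S_j$ fixed. Consider fractional assignments $x^j_{i,b}\ge0$ on the allowed pairs with $b\in S_j$, subject to $\sum_bx^j_{i,b}\le1$ for all $i,j$ and
$$\mathrm{cost}(x):=\sum_{j,i,b}\pi_jc_i(b)x^j_{i,b}\le\mathbf 1.$$
Define $\mathrm{val}(x)$ in the same way, and let $W'\ge W/(1+\epsilon)$ be its maximum. Put $\rho=\epsilon W'/r$, and let $x$ maximize $\mathrm{val}(x)-\rho\,\mathbf 1\cdot\mathrm{cost}(x)$ under the same constraints. Then
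$$(1-\epsilon)W'\le\mathrm{val}(x)\le W'.$$

Let $\lambda$ be $\rho\mathbf 1$ plus optimal dual multipliers of the budgets in this program. By complementary slackness, $x^j_{i,b}>0$ only if $b$ maximizes $g_i^\lambda$ over the allowed bids of $S_j$. Define the anchors $t_i$ from $\lambda$. They do not depend on $j$. Use views of precision $\eta=\epsilon^2/r$, and move each positive mass $x^j_{i,b}$ into $S_j[t_i]$ as follows.

- If $b>t_i$, then (2) and the optimality of $b$ force $h_i(\hat b)=h_i(b)$. Move the mass to $\hat b$. The value is unchanged and no cost increases.
- If $b\le t_i$, redistribute the mass by Lemma 2. The value is unchanged. Since $\Lambda_i\ge\rho a_i^q$, cost $q$ grows, per unit of mass, by at most
$$a_i^q\,\eta\,t_ih_i(b)\le(\eta/\rho)\,\Lambda_it_ih_i(b)\le(\eta/\rho)\,p_i(b).$$

In total each cost grows by at most $\eta W'/\rho=\epsilon$. Divide $x$ by $1+\epsilon$. Now $\mathrm{cost}(x)\le\mathbf 1$, each $x^j_{i,\cdot}$ is supported on $S_j[t_i]$, and
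$$\mathrm{val}(x)\ge\frac{1-\epsilon}{(1+\epsilon)^2}\,W\ge(1-3\epsilon)W.$$

**Stage iii: joining.** Let $\beta=\lceil\epsilon k/(r+1)\rceil$. Cut $(0,\infty)$ into $m$ consecutive *blocks* $I=(z,z']$, the last one unbounded, each containing at most $\beta$ points of $\bigcup_jS_j$. This union has at most $(r+2)k/\epsilon$ points, so we can take $m\le1+(r+1)(r+2)/\epsilon^2$.

Let $S_{I,j}=\bigcup_{t\in I}S_j[t]$. An element of $S_j[t]$ that is at most $z$ also belongs to $S_j[z]$: it is still extreme in its cell, and its cell is still among the $J$ highest. An element above $z'$ can only be the first element of $S_j$ above $z'$. Hence
$$|S_{I,j}|\le|S_j\cap I|+D(\eta)+1.\tag{3}$$

Let $p_{I,j}$ and $c_{I,j}$ be the value and cost under $x^j$ of the keywords anchored in $I$. We let each block choose its own mixture:
$$\max\sum_{I,j}\xi_{I,j}\,p_{I,j}\quad\text{s.t.}\quad\sum_{I,j}\xi_{I,j}\,c_{I,j}\le\mathbf 1,\quad\sum_{I,j}\xi_{I,j}|S_j\cap I|\le k,\quad\sum_j\xi_{I,j}=1\ \ \forall I,\quad\xi\ge0.$$
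The point $\xi_{I,j}=\pi_j$ is feasible and has value $\mathrm{val}(x)$. Take a basic optimal solution $\xi$. It has at most $m+r+1$ positive entries. Let $S$ be the union of the sets $S_{I,j}$ with $\xi_{I,j}>0$.

Give a keyword $i$ anchored in $I$ the assignment $\sum_j\xi_{I,j}x^j_{i,\cdot}$. This is feasible for (1), so $F(S)\ge(1-3\epsilon)W$.

To count the bids, mark in each block the positive entry with the smallest $|S_j\cap I|$. The marked entries contribute at most $k$ to $\sum|S_j\cap I|$. At most $r+1$ positive entries are unmarked, and each contributes at most $\beta$. By (3),
$$|S|\le k+(r+1)\beta+(m+r+1)(D(\eta)+1)\le(1+\epsilon)k+C.\qquad\square$$

*Proof of Theorem 1.* Lemmas 4 and 5 form a selector with slack $C$, because $(1-2\epsilon)(1-3\epsilon)\ge1-6\epsilon$. Apply Lemma 1. The total running time is $N^{O(\kappa r^3\epsilon^{-5}\log(r/\epsilon))}$, whatever the value of $k$. □

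### 4.4. The Effect of the Number of Bids

*Proof of Theorem 2.* The function $\Phi$ is nondecreasing and eventually constant. So $\overline\Phi(k)$ is a convex combination of two values $\Phi(k_1)$ and $\Phi(k_2)$, where the same combination of $k_1$ and $k_2$ is at most $k$. A solution of (1) is itself a lottery, in which the keywords choose their bids independently. Hence some lottery satisfies the hypothesis of Lemma 5 with $W=\overline\Phi(k)$, unless this number is zero, in which case there is nothing to prove.

For $k\ge C/\epsilon$, the set given by Lemma 5 has at most $(1+2\epsilon)k$ bids. Observation 2 gives $\Phi(k)\ge(1-5\epsilon)\overline\Phi(k)$. The second inequality follows because $\Phi(j)-r\,p_{\max}\le\mathsf{OPT}_j\le\Phi(j)$ for all $j$. □

Without (A3), Theorem 2 fails by a constant factor for arbitrarily large $k$. See Remark 1 in Appendix A.

## 5. General Monotone Landscapes

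A monotone landscape can have good bids in many distant places, so anchors are no longer available. We reduce bid selection to a problem of hitting intervals.

### 5.1. Hitting Unions of Intervals

An *item* $e$ has a weight $\omega_e>0$, one of $M$ colors, and a set $R_e\subseteq B$ that is a union of at most $d$ intervals of $B$. A set $S$ *hits* $e$ if $S\cap R_e\ne\emptyset$. Let $W_\ell(S)$ be the weight of the items of color $\ell$ that $S$ hits.

LEMMA 6. *Fix $d$, $M$ and $\epsilon$. Suppose we are given targets $T_\ell\le1$, and some set $S^*$ with $|S^*|\le k$ has $W_\ell(S^*)\ge T_\ell$ for all $\ell$. In time $2^{O(k)}$ times a polynomial in the input length, we can deterministically find $S$ with*
$$|S|\le k+2M^2/\epsilon^2\qquad\text{and}\qquad W_\ell(S)\ge T_\ell-4\epsilon\quad\text{for all }\ell.$$

The total weight of the items may be far larger than the targets. A single partition of $B$ by quantiles of the interval endpoints is therefore too coarse.

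*Proof.* **Stage i: influential bids.** Let $\gamma=\epsilon^2/(2M)$, and start with an empty set. While some color is below its target and some bid would add weight at least $\gamma$ in that color, add the bid. At most $M/\gamma=2M^2/\epsilon^2$ bids are added, and they will be part of the output.

Delete the colors that have reached their targets. Delete the items already hit, and lower the remaining targets accordingly. Now $0<T_\ell\le1$, the set $S^*$ still meets the targets, and each bid hits weight less than $\gamma$ in each color.

**Stage ii: refinement.** A *profile* is a partition of $B$ into intervals $A$, called segments, together with integers $n_A\ge0$ of sum at most $k$. A segment is *occupied* if $n_A>0$. The profile is *true* if $n_A=|S^*\cap A|$ for all $A$.

For a profile, let $Q$ be the set of vectors $z$ with entries $z_e\in[0,1]$ for which some $y\in\mathbb R^B_{\ge0}$ satisfies
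$$y(A)=n_A\quad\forall A,\qquad z_e\le y(R_e)\quad\forall e,\qquad\sum_{e\text{ of color }\ell}\omega_ez_e=T_\ell\quad\forall\ell.\tag{4}$$
For a true profile the polytope $Q$ is nonempty: take $y$ to be the indicator of $S^*$, and scale down the indicator of the items it hits in each color. Use the norm $\|z\|^2=\sum_e\omega_ez_e^2$. Then $\|z\|^2\le M$ on $Q$. The minimum-norm point of $Q$, with a witness $y$, can be computed in polynomial time by convex quadratic programming (Kozlov et al. 1979).

Start with a single segment. In rounds $t=0,1,\dots,M/\epsilon$, guess the true counts, compute the minimum-norm point $z^t$, and refine the partition as follows.

Call an item *heavy* if $z^t_e\ge\epsilon$, and *light* otherwise. The heavy items weigh at most $M/\epsilon$ in total. A gap between two consecutive bids is a *boundary* of $e$ if exactly one of the two bids lies in $R_e$. The *load* of a gap is the weight of the heavy items for which it is a boundary. The total load is at most $2dM/\epsilon$.

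Scan the gaps from left to right. Cut at a gap whenever the load accumulated since the last cut, including this gap, exceeds $\epsilon/k$. This adds at most $2dMk/\epsilon^2$ cuts to the partition. The gaps inside any new segment have total load at most $\epsilon/k$.

There are constantly many rounds, so every partition has $O(k)$ segments. The number of sequences of guesses is therefore $2^{O(k)}$. We run Stage iii after every round of every sequence for which (4) is feasible, and test the result against the targets.

Along the true sequence the polytopes are nested and decreasing. Since $z^t$ is the minimum-norm point of a convex set containing $z^{t+1}$,
$$\|z^{t+1}-z^t\|^2\le\|z^{t+1}\|^2-\|z^t\|^2.$$
The right sides sum to at most $M$. So for some $t<M/\epsilon$, the vectors $z=z^t$ and $z'=z^{t+1}$ satisfy
$$\|z'-z\|^2\le\epsilon.\tag{5}$$

**Stage iii: rounding.** Take the profile of round $t+1$ and the witness $y$ of $z'$. In each occupied segment $A$, draw $n_A$ bids independently from the distribution $y/n_A$. This gives at most $k$ bids. Below, heavy and light refer to $z$.

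There are at most $k$ occupied segments. So the heavy items with a boundary inside an occupied segment weigh at most $\epsilon$. Consider any other heavy item with $z'_e>0$. By (4), $R_e$ meets an occupied segment. It has no boundary there, so it contains the segment, and the item is hit with certainty.

A light item is hit with probability at least
$$1-\exp(-y(R_e))\ \ge\ z'_e-\tfrac12(z'_e)^2\ \ge\ z'_e-z_e^2-(z'_e-z_e)^2.$$
Over the light items of color $\ell$ we have $\sum\omega_ez_e^2\le\epsilon T_\ell\le\epsilon$. Together with (5), this shows that the weight $W_\ell$ hit by the draws has mean
$$\mu_\ell\ge T_\ell-3\epsilon.$$

It remains to meet all targets at once. Let $W_\ell^{(j)}$ be the weight hit when draw $j$ is omitted. Then $0\le W_\ell-W_\ell^{(j)}\le\gamma$ and $\sum_j(W_\ell-W_\ell^{(j)})\le W_\ell$. The Efron–Stein inequality (Boucheron et al. 2013, Theorem 3.1) gives
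$$\mathbf{Var}[W_\ell]\le\sum_j\mathbf E\bigl[(W_\ell-W_\ell^{(j)})^2\bigr]\le\gamma\mu_\ell.$$
Therefore
$$\Psi=\sum_\ell\frac{(W_\ell-\mu_\ell)^2}{\epsilon^2\max\{1,\mu_\ell\}^2}$$
has expectation at most $M\gamma/\epsilon^2=1/2$.

The probability that one or two given items are missed is a product over the draws. So conditional expectations of $\Psi$ can be computed in polynomial time. Fixing the draws one at a time yields an outcome with $\Psi\le1/2$. In this outcome every color satisfies
$$W_\ell\ge\mu_\ell-\epsilon\max\{1,\mu_\ell\}\ge\min\{1,\mu_\ell\}-\epsilon\ge T_\ell-4\epsilon.\qquad\square$$

### 5.2. From Landscapes to Intervals

*Proof of Theorem 3.* We construct a selector. Scale the values so that $V=1$. By duality in (1),
$$F(S)=\min_{\lambda\ge0}\{|\lambda|+G_\lambda(S)\},\qquad G_\lambda(S)=\sum_i\max\bigl(\{0\}\cup\{g_i^\lambda(b):b\in S,\ b\le u_i\}\bigr).$$
Let $\mathcal L=\{0,\epsilon/r,2\epsilon/r,\dots,1\}^r$. It suffices to find a small set $S$ such that
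$$G_\lambda(S)\ge1-5\epsilon-|\lambda|\qquad\text{for all }\lambda\in\mathcal L.\tag{6}$$
Indeed, if $|\lambda|\ge1$, then $|\lambda|+G_\lambda(S)\ge1$. Any other $\lambda$ can be rounded up to $\mathcal L$. This raises $|\lambda|$ by at most $\epsilon$ and does not raise $G_\lambda(S)$. So (6) gives $F(S)\ge1-6\epsilon$.

Use one color for each $\lambda\in\mathcal L$. For keyword $i$, let $\theta_1<\theta_2<\cdots$ be the positive values of $g_i^\lambda$ on allowed bids, and put $\theta_0=0$. For each $j\ge1$, create an item with weight $\theta_j-\theta_{j-1}$ and set $\{b\le u_i:g_i^\lambda(b)\ge\theta_j\}$. The items of color $\lambda$ hit by $S$ weigh exactly $G_\lambda(S)$. Now truncate each set to its first $d=1/\epsilon$ maximal intervals. After truncation, $W_\lambda(S)\le G_\lambda(S)$.

Let $S^*$ be the bid set of an optimal strategy, and suppose this strategy bids $b^*$ on keyword $i$. Write $g^+=\max\{g_i^\lambda,0\}$. Let $b^-$ be the predecessor of $b$ in $B$, with $g^+$ and $p_i$ equal to zero before the first bid. The items of keyword $i$ and color $\lambda$ that have an interval starting at an allowed bid $b$ weigh
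$$\max\{0,\ g^+(b)-g^+(b^-)\}\le p_i(b)-p_i(b^-).$$
The inequality holds because values and costs are nondecreasing.

Sum over $b\le b^*$. The weighted number of intervals that start at or before $b^*$ is at most $p_i(b^*)$. An item that loses $b^*$ in the truncation has more than $d$ such intervals, so these items weigh at most $\epsilon p_i(b^*)$. The optimal strategy is feasible and has value at least 1. Summing over keywords therefore gives
$$W_\lambda(S^*)\ge1-\epsilon-|\lambda|.$$

Apply Lemma 6 with these targets. It returns a set of size $k+O(1)$ that satisfies (6), in time $2^{O(k)}N^{O(1)}$. Lemma 1 completes the proof. □

## 6. Conclusion and Future Directions

With constantly many budgets, the number of bids that can be optimized almost exactly depends on the landscapes. On cliff-free auction landscapes every $k$ can be handled, and for small keywords the optimum is asymptotically concave in $k$. On monotone landscapes the limit is logarithmic, assuming Gap-ETH. GSP falls on both sides of this boundary: one query per keyword admits a PTAS, and two do not unless P = NP.

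The exponents in our algorithms are large, and we do not claim that they are practical. It would be useful to turn the joining step into a fast method, and to find the best threshold $k_0$ in Theorem 2. Our results do not determine the best polynomial-time ratio for monotone landscapes with unrestricted $k$. They also do not address the conjecture of Asadpour et al. on the integrality gap of their linear program.

## References

Aggarwal, G., A. Badanidiyuru, A. Mehta. 2019. Autobidding with constraints. *WINE*.

Arora, S., C. Lund, R. Motwani, M. Sudan, M. Szegedy. 1998. Proof verification and the hardness of approximation problems. *J. ACM* **45**.

Asadpour, A., M. Bateni, K. Bhawalkar, V. Mirrokni. 2019. Concise bid optimization strategies with multiple budget constraints. *Management Science* **65** 5785–5812.

Badanidiyuru, A., R. Kleinberg, H. Lee. 2012. Approximating low-dimensional coverage problems. *SoCG*. arXiv:1112.0689.

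Berger, A., V. Bonifaci, F. Grandoni, G. Schäfer. 2011. Budgeted matching and budgeted matroid intersection via the gasoline puzzle. *Math. Programming* **128**.

Bhore, S., T. M. Chan, P. Manurangsi. 2026. Approximation algorithms for geometric maximum coverage. arXiv:2607.29160.

Boucheron, S., G. Lugosi, P. Massart. 2013. *Concentration Inequalities*. Oxford University Press.

Carr, R., S. Vempala. 2002. Randomized metarounding. *Random Structures & Algorithms* **20**.

Dinur, I. 2016. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. *ECCC* TR16-128.

Feige, U. 1998. A threshold of ln n for approximating set cover. *J. ACM* **45**.

Feldman, J., S. Muthukrishnan, M. Pál, C. Stein. 2007. Budget optimization in search-based advertising auctions. *EC*. 40–49.

Frieze, A., M. Clarke. 1984. Approximation algorithms for the m-dimensional 0–1 knapsack problem: Worst-case and probabilistic analyses. *European J. Oper. Res.* **15**.

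Frieze, A., R. Kannan. 1999. Quick approximation to matrices and applications. *Combinatorica* **19**.

Grandoni, F., R. Ravi, M. Singh, R. Zenklusen. 2014. New approaches to multi-objective optimization. *Math. Programming* **146**.

Grötschel, M., L. Lovász, A. Schrijver. 1988. *Geometric Algorithms and Combinatorial Optimization*. Springer.

Inamdar, T., P. Jain, D. Lokshtanov, A. Sahu, S. Saurabh, A. Upasana. 2024. Satisfiability to coverage in presence of fairness, matroid, and global constraints. arXiv:2403.07328.

Kozlov, M., S. Tarasov, L. Khachiyan. 1979. Polynomial solvability of convex quadratic programming. *Soviet Math. Doklady* **20**.

Kundu, M., S. Saha, S. Saurabh, A. Upasana. 2026. Fixed budget vs. covering target: The partial set cover boundary for bounded VC-dimension. arXiv:2608.03801.

Manurangsi, P. 2019. A note on max k-vertex cover: Faster FPT-AS, smaller approximate kernel and improved approximation. *SOSA*. arXiv:1810.03792.

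Manurangsi, P. 2020. Tight running time lower bounds for strong inapproximability of maximum k-coverage, unique set cover and related problems. *SODA*. arXiv:1910.11850.

Manurangsi, P., P. Raghavendra. 2017. A birthday repetition theorem and complexity of approximating dense CSPs. *ICALP*.

Papadimitriou, C., M. Yannakakis. 1991. Optimization, approximation, and complexity classes. *J. Comput. System Sci.* **43**.

## Appendix A: Reduction From Vertex Cover

Consider 3-CNF formulas with $n_0$ clauses in which every variable occurs a bounded number of times. For some $\alpha>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment falsifies at least $\alpha n_0$ clauses (Papadimitriou and Yannakakis 1991, Arora et al. 1998). We use Gap-ETH in the following standard form: for some $\alpha,c>0$, this cannot be done in time $O(2^{cn_0})$ (Dinur 2016, Manurangsi and Raghavendra 2017).

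*Proof of Theorem 4.* Form a graph with one vertex for each occurrence of a literal. Join two occurrences if they share a clause or contradict each other. The graph has $\nu=O(n_0)$ vertices and $m=O(n_0)$ edges, and its independence number is the largest number of clauses that can be satisfied together.

Let $k=\nu-n_0+1$. If the formula is satisfiable, then $k-1$ vertices cover all edges. In the other case, any $k$ vertices miss at least $\alpha n_0-1$ edges, since adding one endpoint of each missed edge gives a cover.

Number the vertices $1,\dots,\nu$, and let
$$\beta_j=1+\frac{j}{3m(2\nu+1)}\qquad(1\le j\le2\nu+1).$$
The admissible bids are 1, 2 and the $\beta_j$. The *range* of vertex $u$ is $[\beta_{2u},\beta_{2u+1})$. The budget is $3m+1$, and ties are resolved in the advertiser's favor.

For each edge $uv$ with $u<v$, create a keyword that aggregates two GSP auctions.

- The first has three slots, with $3m+2$, 2 and 1 clicks. Its rival bids are $\beta_{2v+1}$, $\beta_{2v}$ and $\beta_{2u}$.
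- The second has two slots with one click each, and one rival bid $\beta_{2u+1}$. The lower slot is free.

A bid of at least $\beta_{2v+1}$ on this keyword exceeds the budget. The other outcomes are shown below, with each price $\beta_j$ rounded down to 1. The true spends are larger by a factor of at most $1+1/(3m)$.

| Bid | Clicks | Spend | Clicks − Spend/2 |
|---|---|---|---|
| below the range of $u$ | 1 | 0 | 1 |
| in the range of $u$ | 2 | 1 | 3/2 |
| between the two ranges | 2 | 2 | 1 |
| in the range of $v$ | 3 | 3 | 3/2 |

Also create $2m$ *filler* keywords, each offering one click against a rival bid of 2.

Suppose $k-1$ vertices cover the graph. Use the bid 2 and the bid $\beta_{2u}$ for each vertex $u$ of the cover. Each edge yields three clicks for a rounded spend of three, either through its higher endpoint or through its lower endpoint and one filler. This gives $3m$ clicks within the budget.

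Now suppose any $k$ vertices miss at least $\alpha n_0-1$ edges. Each bid lies in the range of at most one vertex, and fillers contribute nothing to clicks minus half the spend. So a feasible $k$-bid strategy gets at most
$$\frac{3m+1}2+\frac{3m}2-\frac{\alpha n_0-1}2=3m+1-\frac{\alpha n_0}2$$
clicks. Since $m=O(n_0)$, this is a constant-factor gap for large $n_0$. This proves NP-hardness. Since $k=O(n_0)$, it also rules out time $2^{o(k)}N^{O(1)}$ under Gap-ETH.

For the last claim, pad the instance with worthless keywords to length $N=2^{(c'+o(1))n_0}$. For every constant $c'>0$ we have $k\le f(N)$ once $n_0$ is large. For small enough $c'$, a polynomial-time algorithm would contradict Gap-ETH. □

REMARK 1. With three auctions per keyword, large slots are unnecessary. Delete the top slot and the top rival of the first auction. Add a copy of the second auction with rival bid $\beta_{2v+1}$. The five rounded outcomes (clicks, spend) become
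$$(2,0),\quad(3,1),\quad(3,2),\quad(4,3),\quad(4,4).$$
Let $\mathrm{cov}(j)$ be the largest number of edges covered by $j$ vertices. For any graph and any $j$,
$$\Phi(j)\le\tfrac12\bigl(7m+\mathrm{cov}(j)+1\bigr),\qquad\Phi(j+2)\ge\tfrac12\bigl(7m+\mathrm{cov}(j)\bigr).$$
The upper bound follows as before. For the lower bound, bid 1 on the uncovered edges and buy fillers until the rounded spend is $3m$.

This shows that Theorem 2 needs (A3). Take the complete bipartite graph with sides of size $a$ and $3a$, and attach $a$ leaves to each vertex of the larger side. Then $m=6a^2$, $\mathrm{cov}(a)=3a^2$ and $\mathrm{cov}(3a)=6a^2$.

Choosing $x\le a$ vertices from the smaller side and $2a-x$ from the larger covers $4a^2-ax+x^2\le4a^2$ edges. Hence $\mathrm{cov}(2a+2)\le4a^2+O(a)$, and
$$\frac{\Phi(2a+2)}{\overline\Phi(2a+2)}\le\frac{42+4}{42+4.5}+o(1)=\frac{92}{93}+o(1)\qquad(a\to\infty).$$

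## Appendix B: Omitted Proof For Auction Landscapes

In a position auction, higher slots receive at least as much volume as lower ones. Rival bids are expressed on the advertiser's scale, which absorbs quality scores. A bid $b$ that meets the reserve price takes the position just below the rivals who bid more than $b$. So the volume $h(b)$ is a nondecreasing step function.

Let $\tau(b)$ be the largest of the reserve price (possibly 0) and the rival bids that are at most $b$. The spends are
$$s(b)=b\,h(b)\ \ \text{(first price)},\qquad s(b)=\int_{[0,b]}t\,dh(t)\ \ \text{(VCG)},\qquad s(b)=\tau(b)h(b)\ \ \text{(GSP)}.$$

*Proof of Proposition 1.* Condition (A1) is immediate for all three rules, and so is (A2) for first price and VCG. Under GSP, if the outcomes at $b<b'$ differ, then $\tau(b')>b$. Hence $s(b')\ge b\,h(b')$, while $s(b)\le b\,h(b)$, which gives (A2). Both conditions are preserved by sums and expectations.

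Condition (A3) follows from the stronger inequality
$$s(b')-s(b)-b'\bigl(h(b')-h(b)\bigr)\le\kappa\,(b'-b)\,h(b)\qquad\text{for all }b<b',\tag{7}$$
which is also preserved by sums and expectations. Its left side equals $(b'-b)h(b)$ under first price and is at most 0 under VCG. This proves (a).

For (b), the assumption $h(b^-)<h(b)$ implies $\tau(b)>b^-$. Therefore
$$s(b^+)-s(b)\le b^+h(b^+)-b^-h(b)=b^+\bigl(h(b^+)-h(b)\bigr)+(b^+-b^-)h(b),$$
which gives (A3) with $\kappa=1$.

For (c), it suffices to prove (7) for one expected GSP landscape. Condition on the set of rivals who bid at most $b$. This determines $h(b)$. By (A1), the left side of (7) is at most $b'h(b)$. If $h(b)>0$, it is zero unless some rival bids in $(b,b']$. The conditional probability $P$ of that event satisfies
$$P\le\int_b^{b'}\sum_j\varphi_j(t)\,dt\le\kappa_0\,\frac{b'-b}{b}.$$
Hence $b'P=bP+(b'-b)P\le(\kappa_0+1)(b'-b)$. Taking expectations gives (7) with $\kappa=\kappa_0+1$. □
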